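# A Zero–One Law for Weak Convexity: Goldstein Stationarity Is Complete among Subgradient-Averaging Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Online-to-non-convex conversion (O2NC) finds Goldstein stationary points at a cost that does not involve the weak convexity parameter $\rho$. The standard bound for getting near a point with a small subgradient is linear in $\rho$. We ask what lies between these two guarantees.

We consider every criterion that scores a weighted list of nearby subgradients by a seminorm, provided that the score does not increase when the points move closer together or the subgradients are linearly contracted. For these criteria we prove a zero–one law. Suppose that accuracy $\epsilon$ can be reached on Lipschitz, $\rho$-weakly convex functions in dimension $d$ with $\mathrm{poly}(d,1/\epsilon)\cdot\rho^{\alpha}$ queries, for some $\alpha<1$. Then the criterion is polynomially equivalent to Goldstein stationarity, and O2NC attains it with no dependence on $\rho$ or $d$.

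The proof rests on a new lower bound. For every $\alpha<1$, randomized algorithms need $\Omega(\rho^\alpha)$ queries to get within constant distance of a point with a small gradient. This holds in dimension $\mathcal O(\log\rho)$ and at a constant accuracy depending only on $\alpha$. We also characterize the criteria whose cost at each fixed accuracy is bounded independently of $\rho$ and $d$.

## 1 Introduction

Consider the risk minimization problem

$$\min_{w\in\mathbb R^d} R(w):=\mathbb E_Z[\ell(w;Z)],\tag{1}$$

where $R$ is Lipschitz but need not be smooth or convex. A complexity theory for (1) must first say what counts as a solution, and two answers dominate the literature.

The first is Goldstein stationarity: some *average* of subgradients within distance $\delta$ of the output has norm at most $\epsilon$ (Goldstein, 1977; Zhang et al., 2020). O2NC reaches it with $\mathcal O(\delta^{-1}\epsilon^{-3})$ stochastic subgradients (Cutkosky et al., 2023).

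The second is near-stationarity: some *single* subgradient within distance $\delta$ is small. This is intractable for general Lipschitz functions (Kornowski & Shamir, 2022). For $\rho$-weakly convex functions and $\delta\ge\epsilon/\rho$, it can be reached with $\mathcal O(\rho\epsilon^{-4})$ stochastic subgradients (Davis & Drusvyatskiy, 2019).

Ji & Yuan (2026) brought the two answers together. They derandomized O2NC for weakly convex risks and found that $\rho$ can be as large as $\delta^{-1}\epsilon^{-1}$ without affecting the rate. They also compared criteria. Their regularized criterion has the same tolerance to $\rho$, but it is equivalent to Goldstein's. Their conversion to near-stationarity gives a stronger conclusion, but $\rho$ returns as a factor. These two outcomes suggest the following question:

> *Is there a criterion, substantially stronger than Goldstein's, that can be reached without paying for the weak convexity parameter?*

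Known lower bounds treat one criterion at a time and leave many candidates open. For example, one could ask that in every direction the nearby directional derivatives be small in average absolute value. We give a negative answer for a family of criteria defined by three axioms, which contains this candidate and both classical notions.

### 1.1 Overview of Our Results

We normalize the Lipschitz constant and the initial gap to one. A *gauge* (Definition 2) is a rule for scoring weighted lists of subgradients. Goldstein stationarity comes from the weakest gauge and near-stationarity from the strongest. The *modulus* $\omega(r)$ of a gauge is the score of two opposite unit vectors placed at distance $r$.

**A nearly linear lower bound in $\rho$ (Section 3.1).** For each $\alpha<1$, near-stationarity at radius $1/4$ and at an accuracy depending only on $\alpha$ requires $\Omega(\rho^\alpha)$ queries (Theorem 1). This holds for randomized algorithms with exact values and gradients, on smooth functions in dimension $\mathcal O(\log \rho)$.

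**A zero–one law (Section 3.2).** Every gauge admits a polynomial bound that is linear in $\rho$. If it admits one of the form $\mathrm{poly}(d,1/\epsilon)\rho^\alpha$ with $\alpha<1$, then its modulus is Hölder and it is polynomially equivalent to Goldstein stationarity (Theorem 3). In that case O2NC attains it on all Lipschitz functions.

**Fixed accuracy (Section 3.3).** If any dependence on $\epsilon$ is allowed, a gauge has cost independent of $\rho$ and $d$ exactly when it is implied by Goldstein stationarity at a small enough radius. Every other gauge costs $\Omega(\log\rho)$ at small accuracy (Theorem 4). For the directional criterion mentioned above, a polylogarithmic dependence on $\rho$ is achievable with an exact oracle (Theorem 5). The price, which is unavoidable, is exponential dependence on a power of $1/\epsilon$.

### 1.2 Related Work

**Stationarity criteria.** Zhang & Cutkosky (2024) and Ji & Yuan (2026) introduced penalized variants of Goldstein stationarity. Davis et al. (2022) and Jordan et al. (2023) gave algorithms for Goldstein stationarity that depend logarithmically on a weak convexity or smoothness parameter. Our examples of gauges are classical norms on vector measures (Diestel & Uhl, 1977). Testing against Lipschitz functions also underlies weak calibration (Kakade & Foster, 2008).

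**Lower bounds.** The closest work is Kornowski & Shamir (2022), who proved an $\exp(\Omega(d))$ bound for near-stationarity without a bound on $\rho$. We borrow two of their ideas: a descent channel in a hidden direction, and a random univariate function whose minimizer is learned a few bits at a time. Tian & So (2021) showed that the deterministic cost of near-stationarity is unbounded in $\rho$. Hiding a long path goes back to Hirsch et al. (1989), and revealing one direction per query goes back to Nemirovski & Yudin (1983). Section 3.4 discusses the more recent chain constructions.

## 2 Preliminaries

### 2.1 Notation and Assumptions

**Notation.** Norms are Euclidean, $\mathbb B_\delta(w)$ is a closed ball, and $\partial R$ is the Clarke subdifferential. A map is *nonexpansive* if it is 1-Lipschitz. A function $R$ is $\rho$-weakly convex if $R+\frac\rho2\|\cdot\|^2$ is convex, in which case

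$$R(y)\ge R(x)+\langle g,y-x\rangle-\tfrac\rho2\|y-x\|^2\quad\text{for all }g\in\partial R(x).\tag{2}$$

A function with $\rho$-Lipschitz gradient is $\rho$-weakly convex.

**Assumption 1.** *The risk $R$ is 1-Lipschitz and $R(0)-\inf R\le1$.*

Let $\mathcal F_\rho^d$ be the class of $\rho$-weakly convex functions on $\mathbb R^d$ that satisfy Assumption 1. For $\rho=\infty$ we drop weak convexity.

**Oracles.** The *exact oracle* returns $R(w)$ and an element of $\partial R(w)$, equal to $\nabla R(w)$ when the gradient exists. The *stochastic oracle* returns only an unbiased estimate of such an element, with norm at most one. All our lower bounds are for the exact oracle.

**Definition 1** (Goldstein stationarity). *Let $\partial_\delta R(w):=\mathrm{conv}\bigcup_{y\in\mathbb B_\delta(w)}\partial R(y)$. The point $w$ is $(\delta,\epsilon)$-Goldstein stationary if $\mathrm{dist}(0,\partial_\delta R(w))\le\epsilon$.*

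We use two known upper bounds, stated here after an application of Markov's inequality.

**Lemma 1.** *Let $\delta,\epsilon\in(0,1]$. Under Assumption 1 and with the stochastic oracle, each of the following holds with probability at least $2/3$.*

*(a) (Cutkosky et al., 2023.) O2NC, with an arbitrarily small random perturbation of its queries, returns a $(\delta,\epsilon)$-Goldstein stationary point after $\mathcal O(\delta^{-1}\epsilon^{-3})$ queries.*

*(b) (Davis & Drusvyatskiy, 2019.) If $R$ is $\rho$-weakly convex, then after $\mathcal O(1+\rho\epsilon^{-4})$ queries SGD returns a point within $\epsilon/(2\rho)$ of some $y$ with $\mathrm{dist}(0,\partial R(y))\le\epsilon$.*

### 2.2 Gauge Stationarity Criteria

Write $m[y]$ for a vector $m\in\mathbb R^d$ placed at a point $y\in\mathbb R^d$. Finite sums $\nu=\sum_i m_i[y_i]$ form a vector space, in which vectors placed at the same point add.

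**Definition 2** (Gauge). *A gauge $\Gamma$ assigns a number to every such sum, in every dimension, subject to three axioms.*

- *(G1) In each dimension, $\Gamma$ is a seminorm.*
- *(G2) $\Gamma(m[y])=\|m\|$.*
- *(G3) $\Gamma\big(\sum_i (Am_i)[\phi(y_i)]\big)\le\Gamma\big(\sum_i m_i[y_i]\big)$ for all nonexpansive maps $\phi,A:\mathbb R^d\to\mathbb R^{d'}$ with $A$ linear.*

*The modulus of $\Gamma$ is $\omega(r):=\Gamma([r]-[0])$, computed in dimension one with $[t]:=1[t]$.*

**Definition 3** ($\Gamma$-stationarity). *Let*

$$\|\partial R(w)\|_{\Gamma,\delta}:=\inf\ \Gamma\Big(\sum_i\lambda_i g_i[y_i]\Big),$$

*where the infimum is over finite lists with $y_i\in\mathbb B_\delta(w)$, $g_i\in\partial R(y_i)$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. The point $w$ is $(\delta,\epsilon)$-$\Gamma$-stationary if this quantity is at most $\epsilon$.*

Let $Q_\Gamma(\delta,\epsilon,\rho,d)$ be the least number of exact queries with which a randomized algorithm outputs such a point, with probability at least $2/3$, on every $R\in\mathcal F^d_\rho$. The algorithm does not have to exhibit the list.

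**Remark 1.** *By (G1), a mixture of good lists is good. By (G3), a list does not get worse when its points move closer together or its vectors are contracted. Criteria that involve function values, second-order information, or a cap on the length of the list are outside this family, and we do not classify them.*

**Examples.** In the following formulas the $y_i$ are distinct.

1. The gauge $\|\sum_i m_i\|$ gives Goldstein stationarity. It has $\omega\equiv0$.
2. The *total variation* $\sum_i\|m_i\|$ gives near-stationarity. It has $\omega(r)=2$ for $r>0$.
3. The *semivariation* $\sup_{\|u\|\le1}\sum_i|\langle u,m_i\rangle|$ gives the directional criterion of Section 1. It also has $\omega(r)=2$ for $r>0$. It guarantees that, for every $k$-dimensional subspace, some nearby subgradient has projection of norm at most $k\epsilon$ on that subspace.
4. Let $\kappa$ be concave and nondecreasing, with $\kappa(0)=0$. Take the supremum of $\sum_i\langle V(y_i),m_i\rangle$ over vector fields with $\|V\|\le1$ and $\|V(x)-V(y)\|\le\kappa(\|x-y\|)$. This gauge has $\omega=\min\{2,\kappa\}$. It rules out descent along every such field, whereas Goldstein's criterion tests only constant fields.

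The next two lemmas bound any gauge from both sides using only its modulus. They are proved in Appendix A.

**Lemma 2.** *The modulus is nondecreasing and at most 2. If $R$ is 1-Lipschitz and $0<r\le\delta$, then*

$$\mathrm{dist}(0,\partial_\delta R(w))\le\|\partial R(w)\|_{\Gamma,\delta}\le\mathrm{dist}(0,\partial_rR(w))+\omega(r).$$

The upper bound has the form of Ji and Yuan's regularized criterion, with $\omega(r)$ in place of their quadratic penalty.

**Lemma 3.** *Let $V=\sum_{j=1}^k\psi_ju_j$, where $\|u_j\|\le1$ and each $\psi_j:\mathbb R^d\to[-1,1]$ is $(1/r)$-Lipschitz. Suppose that $\langle g,V(y)\rangle\ge\gamma$ for all $y\in\mathbb B_\delta(w)$ and $g\in\partial R(y)$. Then*

$$\|\partial R(w)\|_{\Gamma,\delta}\ge\frac{\gamma\,\omega(r)}{8k}.$$

## 3 Completeness of Goldstein Stationarity

We will apply Lemma 3 with $V=\nabla R$ and $k=d$. This calls for a hard function of very low dimension whose gradients stay large away from its minimizer. Section 3.1 constructs one, and Sections 3.2 and 3.3 classify the gauges.

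### 3.1 The Hard Instance

**Theorem 1.** *For every $\alpha\in(0,1)$ there is $c_\alpha\in(0,1/2]$ with the following property. For every $\rho\ge1/c_\alpha$, there are a dimension $d\le c_\alpha^{-1}\log\rho$ and a random function $R\in\mathcal F_\rho^d$ with $\rho$-Lipschitz gradient such that any algorithm making at most $c_\alpha\rho^\alpha$ exact queries outputs, with probability at least $3/4$, a point $w$ with*

$$\|\nabla R(y)\|\ge c_\alpha\quad\text{for all }y\in\mathbb B_{1/4}(w).$$

**Construction.** Fix integers $B\ge2$ and $J\ge1$, and set

$$n=B^J,\quad\Lambda=201B,\quad a=10^{-2},\quad b=10^{-4},$$
$$L=\frac{2\Lambda+2}{a},\quad M=L+1,\quad\eta=\frac b{100M}.$$

For $1\le i\le n$ let $l_i=\Lambda^{v(i)}$, where $B^{v(i)}$ is the largest power of $B$ that divides $i$. Fix a unit vector $e$ and draw independent uniform unit vectors $\xi_i\perp e$. Put

$$u_i=\tfrac{\sqrt3}2e+\tfrac12\xi_i,\qquad p_k=\sum_{i\le k}l_iu_i,\qquad s_k=\sum_{i\le k}l_i.$$

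The points $p_0=0,p_1,\dots,p_n$ are the vertices of a random path. Surround its $k$-th segment by the convex set

$$K_k=\bigcup_{0\le t\le l_k}\mathbb B_{b+at}(p_{k-1}+tu_k),$$

and let $K_0=\mathbb R^d$. Define

$$f_k(x)=\|x-p_k\|-s_k,\qquad\phi_k=f_k+L\,\mathrm{dist}(\cdot,K_k),\qquad F_m=\min_{0\le k\le m}\phi_k.\tag{3}$$

The hard instance is a smoothed and rescaled copy of $F:=F_n$.

**Why the lengths vary.** The function $F$ is a cone with a descending valley cut along the path, and each query reveals at most one new segment. If all segments had the same length, the valley would get deeper without getting wider, so its walls would get steeper. With our lengths, each run of short segments fits inside the wide end of the preceding long one. The Lipschitz constant then depends on $B$ but not on $J$. The path has $B^J$ segments and length about $(201B)^J$, so the exponent tends to one as $B$ grows. The proof is in Appendices B.1 and B.2.

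Taking $\rho=c_\alpha/(3\delta)$ gives $\mathrm{dist}(0,\partial_\delta R(w))\ge c_\alpha-\rho\delta=2c_\alpha/3$. This yields a bound for Goldstein stationarity itself.

**Corollary 1.** *For every $\alpha\in(0,1)$, finding a $(\delta,c_\alpha/2)$-Goldstein stationary point under Assumption 1 requires $\Omega(\delta^{-\alpha})$ queries as $\delta\to0$, already in dimension $\mathcal O(\log(1/\delta))$. The implied constants depend only on $\alpha$.*

### 3.2 Results for Polynomial Complexity

We first bound the complexity of an arbitrary gauge from both sides. See Appendix B.3 for the proof.

**Theorem 2.** *Let $\Gamma$ be a gauge, and let $\delta\in(0,1/4]$, $\epsilon\in(0,1]$ and $\rho\in[1,\infty]$.*

*(a) If $r\ge0$ and $\omega(r)\le\epsilon/2$, then in every dimension, with the convention $1/0=\infty$,*

$$Q_\Gamma(\delta,\epsilon,\rho,d)=\mathcal O\Big(\epsilon^{-3}\big(\delta^{-1}+\min\{1/r,\ \rho/\epsilon\}\big)\Big).$$

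*The stochastic oracle suffices for this bound.*

*(b) For every $\alpha\in(0,1)$ there is $c>0$, depending only on $\alpha$, such that the following holds. If $r\in(0,c]$, $r\ge1/\rho$ and $\epsilon\le c\,\omega(r)/\log(1/r)$, then for some $d\le c^{-1}\log(1/r)$,*

$$Q_\Gamma(\delta,\epsilon,\rho,d)\ge c\,r^{-\alpha}.$$

Our main result follows from these bounds. It is proved in Appendix B.4.

**Theorem 3** (Zero–one law). *For every gauge $\Gamma$, the following are equivalent.*

*(a) There are $\alpha<1$ and $C$ such that $Q_\Gamma(1/4,\epsilon,\rho,d)\le(d/\epsilon)^C\rho^\alpha$ for all $\epsilon\in(0,1/2]$, $\rho\in[1,\infty)$ and $d\ge1$.*

*(b) There are $\beta>0$ and $C$ such that $\omega(r)\le Cr^\beta$ for all $r>0$.*

*(c) There is $C$ such that, for all $\delta,\epsilon\in(0,1/2]$, every $(\min\{\delta,\epsilon^C\},\epsilon/2)$-Goldstein stationary point of a 1-Lipschitz function is $(\delta,\epsilon)$-$\Gamma$-stationary.*

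*(d) There is $C$ such that, for all $\delta,\epsilon\in(0,1/2]$ and under Assumption 1 alone, O2NC finds a $(\delta,\epsilon)$-$\Gamma$-stationary point with probability at least $2/3$ using $\mathcal O(\delta^{-1}\epsilon^{-C})$ stochastic queries.*

**Remark 2.** *Theorem 2(a) with $r=0$ gives every gauge a polynomial bound that is linear in $\rho$. Among bounds polynomial in $d$ and $1/\epsilon$, the best exponent of $\rho$ is therefore either zero or one. When it is zero, (c) and the first inequality of Lemma 2 give a polynomial equivalence with Goldstein stationarity in both directions.*

**Remark 3.** *Statement (a) allows exact gradients, function values, a constant radius, and a cost that grows with $d$ and $\rho$. None of these concessions enlarges the set of polynomially tractable gauges beyond what O2NC already reaches.*

### 3.3 Results at Fixed Accuracy

A gauge with modulus $1/\log(1/r)$ near zero fails the conditions of Theorem 3, yet O2NC reaches it at a cost independent of $\rho$ and $d$. The next theorem identifies all gauges with this weaker property. See Appendix B.5 for the proof.

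**Theorem 4.** *Let $\Gamma$ be a gauge and let $\omega_0=\lim_{r\downarrow0}\omega(r)$. The following are equivalent.*

*(a) $\sup_{\rho<\infty,\,d}Q_\Gamma(\delta,\epsilon,\rho,d)<\infty$ for all $\delta,\epsilon\in(0,1]$.*

*(b) $\omega_0=0$.*

*(c) For all $\delta,\epsilon\in(0,1]$ there is $r>0$ such that every $(r,\epsilon/2)$-Goldstein stationary point of a 1-Lipschitz function is $(\delta,\epsilon)$-$\Gamma$-stationary.*

*Moreover, if $\delta\le1/4$ and $\epsilon<\omega_0/480$, then $\sup_dQ_\Gamma(\delta,\epsilon,\rho,d)=\Omega(\log\rho)$ as $\rho\to\infty$.*

The logarithm in Theorem 4 cannot be replaced by a power of $\rho$.

**Theorem 5.** *Let $\Gamma$ be the semivariation, let $\delta,\epsilon\in(0,1/2]$, and let $1\le\rho<\infty$. In every dimension, a deterministic algorithm with the exact oracle finds a $(\delta,\epsilon)$-$\Gamma$-stationary point of any $R\in\mathcal F^d_\rho$ using at most*

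$$\delta^{-1}\big(\log(2+\rho)/\epsilon\big)^{\mathcal O(1/\epsilon^2)}$$

*queries.*

The algorithm (Appendix B.6) searches the span of the subgradients found so far. Each search either decreases the risk or yields a new subgradient that is almost orthogonal to that span.

**Remark 4.** *For the semivariation and $\delta\le1/4$, Theorem 2(b) gives a lower bound of order $\min\{\rho,e^{c/\epsilon}\}^{\alpha}$ for small $\epsilon$ and large $\rho$. Exponential dependence on a power of $1/\epsilon$ is therefore necessary in Theorem 5. Conversely, Theorem 5 shows that the factor $\log(1/r)$ in Theorem 2(b) cannot be replaced by a constant.*

### 3.4 Comparison with Prior Results

Table 1 summarizes the classification.

| Gauge | Best exponent of $\rho$ in a bound polynomial in $d$ and $1/\epsilon$ | Dependence on $\rho$ at fixed small $\delta,\epsilon$, uniformly in $d$ |
|:--|:--:|:--|
| Hölder modulus, including Goldstein | 0 | none |
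| $\omega_0=0$, not Hölder | 1 | none |
| Semivariation | 1 | between $\log\rho$ and $\mathrm{polylog}\,\rho$ |
| Near-stationarity | 1 | between $\rho^\alpha$ (for $\epsilon<c_\alpha$) and $\rho$ |

*Table 1: The cost of weak convexity for different criteria.*

- **Comparison with Kornowski & Shamir (2022) and Tian & So (2021).** These results concern near-stationarity and do not give a lower bound polynomial in $\rho$. In the former, the entrance of the single channel is exponentially small in the number of queries. Theorem 1 forces $N$ queries with $\rho=\mathcal O(N^{1/\alpha})$, while remaining exponential in the dimension.

- **Comparison with chain constructions.** The instance of Carmon et al. (2020) has Lipschitz constant of order $\sqrt\rho$ when the gap is one. The tight weakly convex bound of Li & Pan (2026) concerns $\rho=\mathcal O(1)$ in our normalization (see also Liu, 2026). The tight Goldstein bound of Kornowski (2026) assumes $\epsilon=\mathcal O(\delta)$. Those results are sharper in $\epsilon$. Theorem 1 and Corollary 1 cover fixed accuracy with arbitrarily large $\rho$ or $1/\delta$.

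- **Comparison with Ji & Yuan (2026).** They proved that one penalized criterion is equivalent to Goldstein's and that $\rho$ stays out of its leading term. Theorem 3 shows that, for gauges, such an equivalence is forced by any polynomial bound that saves a power of $\rho$.

## 4 Conclusion

Among criteria defined by a gauge, a polynomial bound with exponent of $\rho$ below one is possible only for those that are polynomially equivalent to Goldstein stationarity. Whether a gauge qualifies is decided by how it scores two opposite subgradients at nearby points.

We have not determined the exact dependence on $\rho$ for near-stationarity at a given fixed accuracy, nor the optimal power of $1/\epsilon$ in the exponent of Theorem 5. Criteria that involve function values or curvature remain to be classified.

## A Proofs in Section 2

### A.1 Proof of Lemma 2

Axioms (G1) and (G2) give $\omega\le2$. Suppose that $\|y-w\|\le r$ and $\|u\|=1$. Applying (G3) to $[r]-[0]$ with $\phi(t)=w+t(y-w)/r$ and $At=tu$ gives

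$$\Gamma(u[y]-u[w])\le\omega(r).\tag{4}$$

In particular, $\omega$ is nondecreasing.

Let $\nu=\sum_i\lambda_ig_i[y_i]$ and $\bar g=\sum_i\lambda_ig_i$. Applying (G3) with a constant $\phi$ gives $\|\bar g\|\le\Gamma(\nu)$, which proves the first inequality. If all the $y_i$ lie in $\mathbb B_r(w)$, write

$$\nu=\bar g[w]+\sum_i\lambda_i\big(g_i[y_i]-g_i[w]\big).$$

Since $\|g_i\|\le1$, (4) gives $\Gamma(\nu)\le\|\bar g\|+\omega(r)$. This proves the second inequality. ∎

### A.2 Proof of Lemma 3

Let $\nu=\sum_{i=1}^Nm_i[y_i]$, let $\|u\|\le1$, and let $\psi:\mathbb R^d\to[0,1]$ be $(1/r)$-Lipschitz. We claim that

$$\omega(r)\Big|\sum_i\psi(y_i)\langle u,m_i\rangle\Big|\le4\Gamma(\nu).\tag{5}$$

Set $t_i=r\psi(y_i)\in[0,r]$ and $c_i=\langle u,m_i\rangle$. By the Hahn–Banach theorem, there is a linear functional $\mathcal L$ on one-dimensional sums with $|\mathcal L|\le\Gamma$ and $\mathcal L([r]-[0])=\omega(r)$. Put $\theta(t)=\mathcal L([t])$, so that $|\theta|\le1$. By (G3), every nonexpansive $\chi:\mathbb R\to\mathbb R$ satisfies

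$$\Big|\sum_ic_i\,\theta(\chi(t_i))\Big|\le\Gamma(\nu).\tag{6}$$

The function $\theta(t)-\omega(r)t/r$ takes the same value at $0$ and at $r$. Let $\pi$ be its $r$-periodic extension from $[0,r]$, which is bounded. For $s,t\in[0,r]$, checking the cases $t+s\le r$ and $t+s>r$ gives

$$\frac{\omega(r)}rt+\pi(s+t)-\pi(s)=\theta(\min\{t+s,r\})+\theta((t+s-r)_+)-\theta(0)-\theta(s).$$

Each of the four terms on the right is $\pm\theta$ composed with a nonexpansive function of $t$. Hence (6) gives

$$\Big|\frac{\omega(r)}r\sum_ic_it_i+\sum_ic_i\big(\pi(s+t_i)-\pi(s)\big)\Big|\le4\Gamma(\nu).$$

By periodicity this holds for all real $s$. Average it over $s=\sum_jk_jt_j$ with $(k_j)$ uniform in $\{0,\dots,K-1\}^N$. The term $\pi(s+t_i)-\pi(s)$ telescopes in $k_i$, so its average has absolute value at most $2\sup|\pi|/K$. Letting $K\to\infty$ proves (5).

Now take $\nu=\sum_i\lambda_ig_i[y_i]$ as in Definition 3, and apply (5) to the positive and negative parts of each $\psi_j$. This gives

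$$\omega(r)\gamma\le\omega(r)\sum_i\lambda_i\langle g_i,V(y_i)\rangle\le8k\,\Gamma(\nu).\qquad∎$$

## B Proofs in Section 3

### B.1 Some Key Lemmas

We begin with two standard facts. For a function $H$, write $H^\eta(x)=\mathbb E\,H(x+\eta\zeta)$, where $\zeta$ is uniform in the unit ball.

**Lemma 4.** *(a) If $H$ is $M$-Lipschitz on $\mathbb R^d$, then $H^\eta$ is $M$-Lipschitz and $\nabla H^\eta(x)=\mathbb E\nabla H(x+\eta\zeta)$. Moreover, $\nabla H^\eta$ is $(Md/\eta)$-Lipschitz.*

*(b) If $\xi$ is a uniform unit vector in $\mathbb R^m$, $\|z\|\le1$ and $\tau>0$, then $\Pr(\langle\xi,z\rangle\ge\tau)\le e^{-m\tau^2/2}$.*

The last claim in (a) follows from the identity $\nabla H^\eta(x)=\frac d\eta\mathbb E[H(x+\eta\xi)\xi]$, with $\xi$ uniform on the unit sphere (Flaxman et al., 2005). For (b), see Ball (1997, Lemma 2.2).

The remaining lemmas concern construction (3), and they hold for every realization of the $\xi_i$. Call an index $k$ *active* at $x$ if $F(x)=\phi_k(x)$. We will use the following observations.

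- Each $\phi_k$ is convex and $M$-Lipschitz.
- The triangle inequality gives $f_0\ge f_1\ge\dots\ge f_n$. So if $x\in K_k$, then $\phi_k(x)\le\phi_j(x)$ for all $j\le k$.
- For $k\ge1$, the set $K_k$ contains $\mathbb B_b(p_{k-1})$ and $\mathbb B_{al_k}(p_k)$. In particular, $\phi_k(p_{k-1})=-s_{k-1}$ and $\phi_k(p_k)=-s_k$.

**Lemma 5.** *(a) If $0\le j\le m\le n$ and the interval $(j,m]$ contains no multiple of $B^h$, then $s_m-s_j\le a\Lambda^h/2$.*

*(b) For all $m$ and $x$, we have $F_m(x)\le-s_m+(2\Lambda+1)\|x-p_m\|$.*

*Proof.* (a) For each $v<h$, the interval contains at most $B^{h-v}$ indices $i$ with $v(i)=v$. Therefore

$$s_m-s_j\le\sum_{v<h}B^{h-v}\Lambda^v\le\Lambda^h\sum_{i\ge1}201^{-i}=a\Lambda^h/2.$$

(b) Put $D=\|x-p_m\|$, and let $h\ge0$ be the least integer with $a\Lambda^h/2\ge D$. Let $j$ be the largest multiple of $B^h$ in $[0,m]$. By (a), $\|x-p_j\|\le D+s_m-s_j\le a\Lambda^h$. Either $j=0$ or $l_j\ge\Lambda^h$, so $x\in K_j$. Hence

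$$F_m(x)\le f_j(x)\le-s_m+D+2(s_m-s_j).$$

If $h=0$, then $j=m$. Otherwise the minimality of $h$ gives $2(s_m-s_j)\le a\Lambda^h\le2\Lambda D$. ∎

**Lemma 6.** *Suppose that $k\ge1$ is active at some point of $\mathbb B_{2\eta}(x)$. Then $\langle x-p_k,e\rangle\le l_k/20$. If also $\|x-p_{k-1}\|\ge a$, then the angle between $x-p_{k-1}$ and $u_k$ is at most $3^\circ$.*

*Proof.* Let $k$ be active at $y\in\mathbb B_{2\eta}(x)$. We have $\phi_k(y)\le F_{k-1}(y)$ and $f_k(y)\ge-s_{k-1}-\|y-p_{k-1}\|$. Lemma 5(b) and the choice of $L$ then give $\mathrm{dist}(y,K_k)\le a\|y-p_{k-1}\|$.

Put $D=\|x-p_{k-1}\|$. Since $4\eta\le b$, we get $\mathrm{dist}(x,K_k)\le aD+b$. So for some $t\in[0,l_k]$,

$$x=p_{k-1}+tu_k+z,\qquad\|z\|\le2b+at+aD.$$

Using $D\le t+\|z\|$ gives $\|z\|\le(2b+2at)/(1-a)\le l_k/20$. Since $t\le l_k$ and $\langle u_k,e\rangle>0$, the first claim follows.

Using $t\le D+\|z\|$ instead gives $\|z\|\le(2b+2aD)/(1-a)$. This is at most $D/20$ when $D\ge a$. The angle is then at most $\arcsin(1/20)<3^\circ$. ∎

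**Lemma 7.** *If $\|x-p_n\|\ge b$, then $\|\nabla F^\eta(x)\|\ge1/3$.*

*Proof.* We will find a point $q$ with $\|x-q\|\ge b/2$ such that every $y\in\mathbb B_\eta(x)$ has an active index $j$ with

$$\phi_j(y)-\phi_j(q)\ge0.4\,\|y-q\|.\tag{7}$$

This suffices. Indeed, $F\le\phi_j$ with equality at $y$, and $\phi_j$ is convex. So wherever $F$ is differentiable, (7) gives $\langle\nabla F(y),y-q\rangle\ge0.4\|y-q\|$. It follows that

$$\langle\nabla F(y),x-q\rangle\ge0.4\|x-q\|-(M+1)\eta\ge\|x-q\|/3.$$

Averaging over $y$ proves the lemma.

To find $q$, let $k$ be the largest index that is active anywhere in $\mathbb B_\eta(x)$.

*Case 1: $F=\phi_k$ throughout $\mathbb B_\eta(x)$.* Take $q=p_k$. Then $\phi_k(y)-\phi_k(q)\ge\|y-q\|$, which gives (7). If $k=n$, then $\|x-q\|\ge b$ by hypothesis. If $k<n$ and $\|x-q\|\le b$, then $x\in K_{k+1}$, so $k+1$ is active at $x$. This contradicts the choice of $k$.

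*Case 2: $F(y_0)<\phi_k(y_0)$ for some $y_0\in\mathbb B_\eta(x)$.* Then $k\ge1$ and $y_0\notin K_k$. Take $q=p_{k-1}$. Since $\|y_0-q\|>b$, every point of $\mathbb B_\eta(x)$ is at distance at least $b/2$ from $q$. Given $y\in\mathbb B_\eta(x)$, let $j$ be the largest index active at $y$.

- **Suppose $j=k$.** A smaller index is active at $y_0$, so $F(y_0)\ge f_{k-1}(y_0)=\|y_0-q\|-s_{k-1}$. Lipschitz continuity gives
$$\phi_k(y)-\phi_k(q)\ge\|y-q\|-4M\eta\ge0.9\|y-q\|.$$

- **Suppose $j=k-1$.** Then $q=p_j$, so $\phi_j(y)-\phi_j(q)\ge\|y-q\|$.

- **Suppose $j\le k-2$.** Then $y\notin K_{k-1}$, so $\|y-q\|\ge a$. Index $k$ is active within distance $2\eta$ of $y$. By Lemma 6, the vector $y-q$ is within $3^\circ$ of $u_k$, hence within $33^\circ$ of $e$.

  We claim that $q\in K_j$, which is trivial for $j=0$. For $j\ge1$, Lemma 6 applied to $j$ gives
$$\tfrac{\sqrt3}2(s_{k-1}-s_j)=\langle q-p_j,e\rangle\le\langle y-p_j,e\rangle\le l_j/20.$$
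  So $l_i<l_j$ for $j<i\le k-1$, and this range contains no multiple of $B^{v(j)}$. Lemma 5(a) gives $\|q-p_j\|\le al_j/2$, which proves the claim.

  The nonzero vector $q-p_j$ is a positive combination of the $u_i$, so it is within $30^\circ$ of $e$. By convexity of the norm,
$$\phi_j(y)-\phi_j(q)\ge\|y-p_j\|-\|q-p_j\|\ge\cos(63^\circ)\|y-q\|\ge0.4\|y-q\|.$$

Thus (7) holds in every case. ∎

### B.2 Proof of Theorem 1

Take $d=1+\lceil128\log(4n^2)\rceil$.

**Each query reveals at most one segment.** Let $E(x,k)$ be the event that $x-p_{k-1}$ is nonzero and within $20^\circ$ of $u_k$. On this event, the unit vector in the direction of $x-p_{k-1}$ has inner product at least $2(\cos20^\circ-\sqrt3/2)>1/8$ with $\xi_k$. If $x$ depends only on $\xi_1,\dots,\xi_{k-1}$, Lemma 4(b) therefore gives

$$\Pr(E(x,k))\le e^{-(d-1)/128}\le\frac1{4n^2}.\tag{8}$$

Let $t\ge1$, and suppose that $E(x,k)$ fails for every $k\ge t$. We claim that $F=F_t$ on $\mathbb B_{2\eta}(x)$. Otherwise some $k>t$ is active in this ball. If $\|x-p_{k-1}\|\ge a$, then Lemma 6 gives $E(x,k)$. If $\|x-p_{k-1}\|<a$, then $E(x,k-1)$ holds, because $l_{k-1}\ge1$. Both are contradictions. Consequently $F^\eta$ and $F_t^\eta$ agree near $x$.

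Now fix the random seed of an algorithm that makes $n-1$ queries $x_1,\dots,x_{n-1}$ and outputs $x_n$. Consider the simulated run in which query $t$ is answered using $F_t^\eta$. In this run, $x_t$ depends only on $\xi_1,\dots,\xi_{t-1}$.

By (8), with probability at least $3/4$, the event $E(x_t,k)$ fails for all $1\le t\le k\le n$. In that case the simulated run coincides with the run on $F^\eta$, by induction on $t$. The failure of $E(x_n,n)$ also gives

$$\|x_n-p_n\|\ge l_n\sin20^\circ\ge X/3,\qquad X:=\Lambda^J.$$

By Lemma 7, $\|\nabla F^\eta\|\ge1/3$ on $\mathbb B_{X/4}(x_n)$. Averaging over the seed extends this to randomized algorithms.

**Rescaling.** Let $R(w)=F^\eta(Xw)/(MX)$. This function is 1-Lipschitz. We have $F^\eta(0)\le\eta$, and Lemma 5(a) gives $\inf F^\eta\ge-s_n\ge-(1+a/2)X$. So Assumption 1 holds. With probability at least $3/4$, the gradient of $R$ has norm at least $1/(3M)$ on the ball of radius $1/4$ around the output.

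By Lemma 4(a), $\nabla R$ is Lipschitz with constant

$$Xd/\eta\le C_B(402B)^J,$$

where $C_B\ge1$ depends only on $B$. Here we used $d=\mathcal O(J\log B)$ and $J\le2^J$.

Choose $B$ so that $402B\le B^{1/\alpha}$. For large $\rho$, let $J\ge1$ be the largest integer with $C_BB^{J/\alpha}\le\rho$. Then $\nabla R$ is $\rho$-Lipschitz, $n>(\rho/C_B)^\alpha/B$, and $d=\mathcal O(\log\rho)$. Since $B$ and $M$ depend only on $\alpha$, the theorem holds for small enough $c_\alpha$. ∎

### B.3 Proof of Theorem 2

Part (a). If $r>0$, apply Lemma 1(a) with radius $\min\{r,\delta\}$ and accuracy $\epsilon/2$. By Lemma 2 the output is $(\delta,\epsilon)$-$\Gamma$-stationary. The cost is $\mathcal O(\epsilon^{-3}(\delta^{-1}+r^{-1}))$.

If $\rho<\infty$, apply Lemma 1(b) with $\max\{\rho,\epsilon/\delta\}$ in place of $\rho$. By (G2), a list with one subgradient shows that the output is $(\delta,\epsilon)$-$\Gamma$-stationary. The cost is $\mathcal O(\epsilon^{-3}(\delta^{-1}+\rho/\epsilon))$.

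Part (b). Apply Theorem 1 with $1/r$ in place of $\rho$. The resulting function lies in $\mathcal F_\rho^d$, with $d\le c_\alpha^{-1}\log(1/r)$. Its partial derivatives are $(1/r)$-Lipschitz and take values in $[-1,1]$.

On the event described in Theorem 1, apply Lemma 3 with $V=\nabla R$, $k=d$ and $\gamma=c_\alpha^2$. This gives

$$\|\partial R(w)\|_{\Gamma,\delta}\ge\frac{c_\alpha^3\,\omega(r)}{8\log(1/r)}.$$

For $c=c_\alpha^3/16$, the right side is at least $2\epsilon$. So an algorithm with at most $cr^{-\alpha}$ queries succeeds with probability at most $1/4$ on the random instance. ∎

### B.4 Proof of Theorem 3

(a)⇒(b). Fix $\alpha'\in(\max\{\alpha,0\},1)$, and let $c$ be the constant of Theorem 2(b) for $\alpha'$. Consider any sufficiently small $r$ with $\omega(r)>0$. Take $\rho=1/r$ and $\epsilon=c\,\omega(r)/\log(1/r)\le1/2$. Comparing Theorem 2(b) with (a) gives

$$c\,r^{-\alpha'}\le\Big(\frac{\log^2(1/r)}{c^2\,\omega(r)}\Big)^Cr^{-\alpha},$$

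where we may assume $C\ge1$. Hence $\omega(r)=\mathcal O\big(r^{(\alpha'-\alpha)/C}\log^2(1/r)\big)$ as $r\to0$. Since $\omega\le2$, (b) follows with $\beta=(\alpha'-\alpha)/(2C)$.

(b)⇒(c). For $C'$ large enough, $\omega(\epsilon^{C'})\le\epsilon/2$ for all $\epsilon\le1/2$. Now apply Lemma 2.

(c)⇒(d). This follows from Lemma 1(a).

(d)⇒(a). Take $\alpha=0$, and increase $C$ to absorb the constant factor. ∎

### B.5 Proof of Theorem 4

Lemma 2 gives (b)⇒(c), and Lemma 1(a) gives (c)⇒(a). It remains to prove the $\Omega(\log\rho)$ bound, which also gives (a)⇒(b).

**A univariate function.** Fix $J\ge1$ and put $\lambda=4^{-J}$. In this subsection the smoothing radius is $\eta=\lambda/100$. Draw independent uniform signs $\sigma_1,\dots,\sigma_J$, and set

$$z_0=0,\qquad z_j=z_{j-1}+2\sigma_j4^{-j},\qquad I_j=[z_j-4^{-j},\,z_j+4^{-j}].$$

These intervals are nested. Define a continuous function $h$ as follows:

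- $h(t)=|t|$ outside $I_0$, and $h(t)=|t-z_J|$ on $I_J$.
- $h=4^{-j}$ at the endpoints of $I_j$.
- $h$ is affine on each component of $I_{j-1}\setminus I_j$.

The two components have lengths $4^{-j}$ and $5\cdot4^{-j}$. So $h'(t)\,\mathrm{sign}(t-z_J)\in[3/5,3]$ almost everywhere.

**The instance.** Let $d=1+\lceil200\lambda^{-2}\log(20(J+1))\rceil$, and let $u$ be an independent uniform unit vector in $\mathbb R^{d-1}$. For $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, define

$$\tau(t)=\tfrac12(h(t)-\lambda)_+,\qquad S(t,y)=\mathrm{sign}(\langle u,y\rangle)\,\big(|\langle u,y\rangle|-\tau(t)\big)_+,$$

$$H(t,y)=h(t)+\max\{-S(t,y),\ 2\|y\|-2\}.$$

The function $H$ is 5-Lipschitz, with $H\ge-2$ and $H(0)\le1$. So $R=H^\eta/5$ satisfies Assumption 1. Its gradient is Lipschitz with constant $d/\eta\le C^J$, for an absolute constant $C$.

**The direction $u$ stays hidden.** Fix the seed of an algorithm that makes $N\le J/20$ queries. Simulate it on $H_0^\eta/5$, where $H_0(t,y)=h(t)+(2\|y\|-2)_+$. This run is independent of $u$.

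Say that a query $(t,y)$ *hits* $I_j$ if $\mathrm{dist}(t,I_j)\le2\eta$. If it misses $I_j$, then its answer is determined by $\sigma_1,\dots,\sigma_j$. We may therefore reveal the signs in order, continuing only while the current query hits the deepest known interval.

The two candidates for $I_j$ are more than $4\eta$ apart, so each newly revealed interval is hit with probability at most $1/2$. Each query thus reveals at most two signs in expectation. By Markov's inequality, with probability at least $9/10$ fewer than $J$ signs are revealed. In that case every query misses $I_{J-1}$.

By Lemma 4(b) and a union bound, with probability at least $9/10$ all the queries and the output satisfy

$$|\langle u,y\rangle|\le\lambda\|y\|/10.\tag{9}$$

Suppose that both events hold, and let $(t',y')$ be within $2\eta$ of a query. If $\|y'\|\ge2$, then $H=H_0$ there, because $|S|\le\|y'\|\le2\|y'\|-2$. If $\|y'\|<2$, then (9) gives $|\langle u,y'\rangle|\le\lambda$. Also $t'\notin I_{J-1}$, so $\tau(t')\ge3\lambda/2$. Hence $S=0$, and again $H=H_0$.

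So with probability at least $4/5$, the simulated run is the true run on $R$, and its output $w=(t_w,y_w)$ satisfies (9).

**The output is not $\Gamma$-stationary.** Let $v=y_w/\|y_w\|$, or $v=0$ if $y_w=0$. Let $\psi(t)$ be $(t-z_J)/\lambda$ clipped to $[-1,1]$, and set

$$V(t,y)=(\psi(t),\ v-u).$$

We show that $\langle\nabla H,V\rangle\ge0.3$ almost everywhere on $\mathbb B_{1/3}(w)$.

First, $\partial_tH$ equals $h'$ times a factor in $[1/2,3/2]$. So $\psi\,\partial_tH$ is nonnegative, and it is at least $0.3$ when $t\notin I_J$.

Second, $\nabla_yH$ is one of $0$, $-u$ and $2y/\|y\|$. It is not $0$ for $t$ in the interior of $I_J$, where $\tau=0$. By (9), $\langle-u,v-u\rangle\ge0.9$. The third value occurs only when $\|y\|\ge2/3$. In that case $y_w\ne0$, and the angle between $y$ and $v$ is at most $30^\circ$. Therefore

$$\langle2y/\|y\|,\,v-u\rangle\ge2\,(\cos30^\circ-0.1-2\sin15^\circ)>0.4.$$

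Together these estimates prove the claim.

Since $V$ is $(1/\lambda)$-Lipschitz, smoothing loses at most $5\eta/\lambda=0.05$. Hence $\langle\nabla R,V\rangle\ge1/20$ on $\mathbb B_{1/4}(w)$. Lemma 3 with $k=3$ now gives

$$\|\partial R(w)\|_{\Gamma,\delta}\ge\omega(\lambda)/480\ge\omega_0/480>\epsilon.$$

Taking $J=\lfloor\log\rho/\log C\rfloor$ completes the proof. ∎

### B.6 Proof of Theorem 5

Put

$$\bar\rho=\max\{\rho,1/\delta\},\quad\theta=\epsilon/12,\quad k=\lceil\theta^{-2}\rceil,\quad s=\theta^2/\bar\rho,\quad r_j=\delta8^{-j}.$$

Let $J\ge1$ be the least integer with $r_J\le s$, and set $\lambda=\theta/J$. Then $J=\mathcal O(\log((2+\rho)/\epsilon))$. Write $\Pi_E$ for the orthogonal projection onto a subspace $E$.

**Lemma 8.** *Let $w$ be a point and let $E$ be a subspace of dimension at most $k$. With $(J+1)(1+32/\lambda)^k$ exact queries, one can find one of the following.*

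*(i) A point $w'$ with $R(w')\le R(w)-\lambda\delta/2$.*

*(ii) A vector $g$ with $\|g\|\le1$ and $\|\Pi_Eg\|\le4\theta$ that lies within $7\theta$ of a subgradient at some point of $\mathbb B_\delta(w)$.*

*Proof.* If $E=\{0\}$, any subgradient at $w$ satisfies (ii). Otherwise we combine grid search with accumulating penalties, in the manner of Borwein & Preiss (1987).

*Refining the grid.* Let $\mathcal B=(w+E)\cap\mathbb B_\delta(w)$ and $x_0=w$. For $j=0,\dots,J-1$, define the 2-Lipschitz function

$$P_j=R+\lambda\sum_{i=0}^j\|\cdot-x_i\|.$$

Let $x_{j+1}$ minimize $P_j$ over a $(\lambda r_{j+1}/2)$-net of $\mathcal B\cap\mathbb B_{r_j}(x_j)$ that contains $x_j$. By the volume bound, there is such a net with at most $(1+32/\lambda)^k$ points. We claim that

$$P_j(x_{j+1})\le\min_{\mathcal B}P_j+\lambda r_{j+1}.\tag{10}$$

It suffices to show that a minimizer $x^*$ of $P_j$ on $\mathcal B$ lies in $\mathbb B_{r_j}(x_j)$. This is clear for $j=0$. For $j\ge1$, it follows by induction from

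$$P_{j-1}(x^*)+\lambda\|x^*-x_j\|\le P_j(x_j)=P_{j-1}(x_j)\le P_{j-1}(x^*)+\lambda r_j.$$

If $\|x_1-w\|\ge\delta/2$, then $P_0(x_1)\le R(w)$ shows that $w'=x_1$ satisfies (i). Otherwise, the point $x=x_J$ satisfies $\|x-w\|\le\delta/2+\delta/7\le2\delta/3$.

*Finding $g$.* For each unit vector $v\in E$, the point $x+sv$ lies in $\mathcal B$. The penalty in $P_{J-1}$ is $\theta$-Lipschitz, so (10) gives $R(x+sv)\ge R(x)-2\theta s$. By (2), the subgradient $g_v$ returned at $x+sv$ satisfies

$$\langle g_v,v\rangle\ge-2\theta-\bar\rho s/2\ge-3\theta.$$

Query these subgradients for $v$ in a $\theta$-net of the unit sphere of $E$, which needs at most $(1+2/\theta)^k$ points. For every unit $v'\in E$, one of them has $\langle g_v,v'\rangle\ge-4\theta$. By separation, some convex combination $g$ of them has $\|\Pi_Eg\|\le4\theta$.

*Passing to a true subgradient.* This step is similar to Ji & Yuan (2026, Theorem 3). Average (2) over the points $x+sv$, with the weights that define $g$. Lipschitz continuity and $\bar\rho s\le1$ give

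$$R(y)\ge R(x)+\langle g,y-x\rangle-\bar\rho\|y-x\|^2-3s\quad\text{for all }y.$$

Let $y$ minimize $R(y)-\langle g,y-x\rangle+2\bar\rho\|y-x\|^2$. The minimum is at most $R(x)$, so $\|y-x\|\le\sqrt3\,\theta/\bar\rho\le\delta/3$. The optimality condition gives $g-4\bar\rho(y-x)\in\partial R(y)$. This subgradient is within $4\sqrt3\,\theta\le7\theta$ of $g$. ∎

*Proof of Theorem 5.* Start at $w=0$ with an empty list. Repeatedly apply Lemma 8, with $E$ equal to the span of the list. In case (i), move to $w'$ and empty the list. In case (ii), append $g$ to the list. Output $w$ once the list has $k$ entries $g_1,\dots,g_k$.

By Assumption 1, there are at most $2/(\lambda\delta)$ moves. The number of queries is therefore at most

$$\Big(1+\frac2{\lambda\delta}\Big)k(J+1)\Big(1+\frac{32}\lambda\Big)^k\le\delta^{-1}\Big(\frac{\log(2+\rho)}\epsilon\Big)^{\mathcal O(1/\epsilon^2)}.$$

Let $h_i$ be the component of $g_i$ orthogonal to $g_1,\dots,g_{i-1}$. The $h_i$ are mutually orthogonal and have norm at most one. Each is within $11\theta$ of a subgradient $g_i'$ at some $y_i\in\mathbb B_\delta(w)$. By the Cauchy–Schwarz and Bessel inequalities,

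$$\Gamma\Big(\frac1k\sum_ig_i'[y_i]\Big)\le\sup_{\|u\|\le1}\frac1k\sum_i|\langle u,h_i\rangle|+11\theta\le k^{-1/2}+11\theta\le\epsilon.\qquad∎$$
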